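\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,indentfirst}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}\def\bC{\mathbf{C}}\def\bD{\mathbf{D}}
\def\bG{\mathbf{G}}\def\bH{\mathbf{H}}\def\bI{\mathbf{I}}\def\bK{\mathbf{K}}
\def\bM{\mathbf{M}}\def\bP{\mathbf{P}}\def\bQ{\mathbf{Q}}\def\bR{\mathbf{R}}
\def\bS{\mathbf{S}}\def\bT{\mathbf{T}}\def\bU{\mathbf{U}}\def\bV{\mathbf{V}}
\def\bW{\mathbf{W}}\def\bX{\mathbf{X}}\def\bY{\mathbf{Y}}\def\bZ{\mathbf{Z}}
\def\be{\mathbf{e}}\def\bg{\mathbf{g}}\def\bh{\mathbf{h}}\def\bu{\mathbf{u}}
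\def\bv{\mathbf{v}}\def\bw{\mathbf{w}}\def\bx{\mathbf{x}}\def\by{\mathbf{y}}
\def\Om{\bm{\Omega}}\def\Si{\bm{\Sigma}}\def\bPi{\bm{\Pi}}
\def\cA{\mathcal{A}}\def\cC{\mathcal{C}}\def\hA{\widehat{\mathcal{A}}}
\def\RR{\mathbb{R}}\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}\def\eps{\varepsilon}

\title{\bf The Sharp Asymptotic Error Constant of Truncated Gaussian Kronecker Sketches for Low Multilinear Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Tucker-SVD algorithm of Che, Wei and Yan multiplies each unfolding of a tensor by a Kronecker product of Gaussian matrices and keeps the leading left singular vectors of the result. We determine its limiting worst-case error. Fix the order $N\geq3$, let all target ranks be $\mu$, let all Kronecker factors have $L$ columns, and let $L\to\infty$ with $\mu/L\to\gamma\in(0,1)$. With probability tending to one, the Frobenius error is at most $(1-\sqrt\gamma)^{-1}+o(1)$ times the classical bound for the truncated higher-order SVD, uniformly in the tensor and its dimensions. Explicit tensors show that no smaller constant is possible. Thus the constant does not grow with the number of factors. It is nevertheless strictly worse than the constant of an unstructured Gaussian sketch with only $L$ columns, although the Kronecker sketch has $L^{N-1}$. The upper bound is proved by a barrier argument that removes columns from all factors at once.
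\bigskip

{\bf Keywords:} Randomized algorithms; low multilinear rank approximation; Kronecker product; smallest singular value; barrier method; lower bounds.
\bigskip

{\bf AMS subject classifications:} 15A69, 60B20, 65F55, 68W20
\end{abstract}

\section{Introduction}

Large multiway arrays are often compressed by projecting every mode onto a small subspace \cite{Kolda}. The underlying task is the following.

\begin{problem}\label{prob}
Given $\cA\in\RR^{I_1\times\dots\times I_N}$ and ranks $\mu_n\leq I_n$, find matrices $\bQ_n\in\RR^{I_n\times\mu_n}$ with orthonormal columns for which
\begin{equation}\label{eq:approx}
\hA=\cA\times_1(\bQ_1\bQ_1^\top)\times_2\dots\times_N(\bQ_N\bQ_N^\top)
\end{equation}
is close to $\cA$ in the Frobenius norm.
\end{problem}

The truncated higher-order SVD \cite{hosvd} and its sequential version \cite{vvm} have error at most
\[
\Delta(\cA)=\Big(\sum_{n=1}^N\Delta_{\mu_n+1}(\bA_{(n)})^2\Big)^{1/2},\qquad
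\Delta_{\mu+1}(\bA)=\Big(\sum_{i>\mu}\sigma_i(\bA)^2\Big)^{1/2},
\]
where $\bA_{(n)}$ is the mode-$n$ unfolding. Che, Wei and Yan \cite{CWY} avoid the SVD of $\bA_{(n)}$. They multiply it by a Kronecker product of $N-1$ Gaussian matrices and, following Martinsson {\it et al.} \cite{MRT}, truncate the SVD of this small sketch. The error bound in \cite[Theorem 4.1]{CWY} has constants that grow with the dimensions $I_n$, and the authors ask for an improvement.

Later work gives sufficient sizes for the factors. Minster {\it et al.} \cite{MLB} analyze sketches built from subsampled Hadamard factors with order $\mu^2$ columns each, and their error constant also grows with the dimensions. The closest result is due to Haselby {\it et al.} \cite{Haselby}. Their one-pass algorithm computes the $\bQ_n$ by the same truncation, and for $I_n=I$ it is quasi-optimal with probability $1-\delta$ once each factor has $C\mu N^2\ln(NI^N/\delta)$ columns. Khatri--Rao sketches, whose columns are independent, are treated in \cite{Beretta,SVB}.

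More is known for unstructured sketches. Truncating a Gaussian sketch with $O(\mu/\zeta^2)$ columns gives relative error $1+\zeta$ \cite{Cohen}, and Reiss and Wahl \cite{Reiss} bound the same error in the language of principal component analysis. Epperly and Webber \cite{EW} sharpen the bound of Halko {\it et al.} \cite{HMT} and find the exact worst-case mean squared error when the whole range of the sketch is kept. These results do not give the constant for a truncated Kronecker sketch.

The main contribution of this paper is to find that constant. Suppose that $N\geq3$ is fixed, all ranks equal $\mu$, all factors have $L$ columns, and $L\to\infty$ with $\mu/L\to\gamma\in(0,1)$. We show that the threshold value of $\kappa$ in the high-probability bound $\|\cA-\hA\|_F\leq\kappa\,\Delta(\cA)$ is
\begin{equation}\label{eq:kappa}
\kappa_\gamma=\frac1{1-\sqrt\gamma}.
\end{equation}
Each factor can shrink some vector of a $\mu$-dimensional subspace by $1-\sqrt\gamma$, so one might expect $\kappa_\gamma^{N-1}$. The upper bound says that these losses do not compound. One might also expect $L^{N-1}$ Kronecker columns to be at least as good as $L$ unstructured Gaussian columns. The lower bound says that they are worse, because the latter achieve $\sqrt{1-\gamma}\,\kappa_\gamma$. We also record that no finite constant exists when $N=3$, $\sqrt\mu\leq L<\mu$ and the dimensions are large. In particular, \cite[Theorem 4.1]{CWY} does not hold in its full stated range.

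Vectors, matrices and tensors are written as $\bx$, $\bA$ and $\cA$. The symbols $\otimes$ and $\circ$ denote the Kronecker and outer products, $\be_i$ is a coordinate vector, and $\preceq$ is the positive semidefinite order. A projector is always orthogonal. A standard Gaussian matrix has independent $N(0,1)$ entries. For a random variable $\xi$, we put $\|\xi\|_{(q)}=(\EE|\xi|^q)^{1/q}$.

Section \ref{sec:pre} collects the tools that we cite. Section \ref{sec:main} describes the algorithm and states the results. The upper bounds are proved in Section \ref{sec:proof} and the lower bounds in Section \ref{sec:ex}. Section \ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:pre}

Mode products and unfoldings are as in \cite{Kolda}, except that we order the columns of an unfolding lexicographically. Multiplying $\cA$ by $\bG_m^\top$ in every mode $m\neq n$ then turns $\bA_{(n)}$ into $\bA_{(n)}\bigotimes_{m\neq n}\bG_m$.

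On $\RR^{\ell_1}\otimes\dots\otimes\RR^{\ell_d}$, let $\iota_m(\bX)$ be the matrix that acts as the identity on factor $m$ and as $\bX$ on the product of the other factors. The partial trace $\tr_m\bT$ is defined by
\[
\tr\big(\bT\,\iota_m(\bX)\big)=\tr\big((\tr_m\bT)\bX\big)\quad\text{for all }\bX.
\]
If $\bT\succeq0$, then $\tr_m\bT\succeq0$, and the two matrices have the same trace.

\subsection{Random matrices and moment inequalities}

\begin{theorem}[\cite{Silverstein}]\label{thm:silv}
Let $\bG\in\RR^{\mu\times L}$ be standard Gaussian. If $L\to\infty$ and $\mu/L\to\gamma\in(0,1)$, then $\lambda_{\min}(\bG\bG^\top/L)\to(1-\sqrt\gamma)^2$ in probability.
\end{theorem}

We use three standard inequalities. If $\bX$ is fixed and $\bG$ is standard Gaussian with $\ell$ columns, Gaussian concentration \cite{BLM} gives
\begin{equation}\label{eq:conc}
\PP\big(\|\bX\bG\|_F>(\sqrt\ell+t)\|\bX\|_F\big)\leq e^{-t^2/2}\qquad(t>0).
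\end{equation}
If $q\geq2$ and $f$ is a polynomial of degree at most two in Gaussian variables, then \cite{Janson}
\begin{equation}\label{eq:hyper}
\|f\|_{(q)}\leq(q-1)\|f\|_{(2)}.
\end{equation}
If $q\geq2$ and the $\xi_i$ are martingale differences, the inequalities of Burkholder \cite{Burkholder} and Minkowski give
\begin{equation}\label{eq:burk}
\Big\|\max_k\Big|\sum_{i\leq k}\xi_i\Big|\,\Big\|_{(q)}\leq C_q\Big(\sum_i\|\xi_i\|_{(q)}^2\Big)^{1/2}.
\end{equation}

\section{The algorithm and its worst-case error}\label{sec:main}

\subsection{Framework and main results}

The plain and sequential versions below are Algorithms 4.1 and 4.2 of \cite{CWY}, written for any order, with $\bQ_n$ computed by the SVD as in \cite[Lemma 5.3]{CWY}. The modes are numbered in processing order.

\begin{algo}[Tucker-SVD]\label{alg}
Given $\cA$, the ranks $\mu_n$ and the sizes $L_{n,m}$ ($m\neq n$), set $\cC=\cA$. For $n=1,\dots,N$:
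\begin{enumerate}
\item For each $m\neq n$, draw an independent standard Gaussian matrix $\bG_{n,m}$ with $L_{n,m}$ columns and one row for each index of mode $m$ of $\cC$.
\item Let $\bQ_n$ consist of $\mu_n$ leading left singular vectors of $\bB_n=\bC_{(n)}\bigotimes_{m\neq n}\bG_{n,m}$.
\item In the sequential version only, replace $\cC$ by $\cC\times_n\bQ_n^\top$.
\end{enumerate}
The output is the tensor $\hA$ in \eqref{eq:approx}.
\end{algo}

All our results hold for both versions. The upper bounds involve the quantity
\[
\rho_C(\mu,L)=1-\sqrt{\mu/L+L^{-1/8}}-CL^{-1/8}.
\]
They rest on the following theorem about matrices.

\begin{theorem}\label{thm:matrix}
For every integer $d\geq1$ and every $r>0$ there is $C=C(d,r)$ with the following property. Let $\bG_m\in\RR^{I_m\times L_m}$, $m=1,\dots,d$, be independent standard Gaussian matrices. Put $\Om=\bigotimes_m(\bG_m/\sqrt{L_m})$ and $L=\min_mL_m$. Fix $\mu\geq1$ and $\bA\in\RR^{p\times I_1\cdots I_d}$. With probability at least $1-CL^{-r}$,
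\begin{equation}\label{eq:pcp}
\|(\bI-\bP)\bA\Om\|_F\geq\rho_C(\mu,L)\,\|(\bI-\bP)\bA\|_F
\end{equation}
holds simultaneously for all projectors $\bP$ of rank at most $\mu$.
\end{theorem}

\begin{remark}
Inequality \eqref{eq:pcp} is the lower half of projection-cost preservation {\rm\cite{Cohen}}. If $\bV$ is a fixed matrix with $\mu$ orthonormal columns, the choices $\bA=\bV^\top$ and $\bP=\bI-\bx\bx^\top$, $\|\bx\|_2=1$, give $\sigma_\mu(\bV^\top\Om)\geq\rho_C(\mu,L)$. For fixed $d$, the smallest singular value therefore obeys the same limiting lower bound as that of one $\mu\times L$ Gaussian matrix.
\end{remark}

\begin{theorem}\label{thm:upper}
For every $N\geq3$ and $r>0$ there is $C=C(N,r)$ with the following property. Let $L_n=\min_{m\neq n}L_{n,m}$, and suppose that $\rho_n=\rho_C(\mu_n,L_n)>0$ for all $n$. For every $\cA\in\RR^{I_1\times\dots\times I_N}$, the output of Algorithm {\rm\ref{alg}} satisfies
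\begin{equation}\label{eq:upper}
\|\cA-\hA\|_F^2\leq\sum_{n=1}^N\rho_n^{-2}\,\Delta_{\mu_n+1}(\bA_{(n)})^2
\end{equation}
with probability at least $1-C\sum_nL_n^{-r}$.
\end{theorem}

The matching example has $\mu+1$ nonzero entries. For $\theta\geq1$, let
\begin{equation}\label{eq:example}
\cA_\theta=\Big(\sqrt\theta\sum_{i=1}^\mu\be_i\circ\be_i\circ\be_1+\be_{\mu+1}\circ\be_1\circ\be_2\Big)
\circ\underbrace{\be_1\circ\dots\circ\be_1}_{N-3}.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $N\geq3$, and let $\mu_n=\mu\geq2$ and $I_n>\mu$ for all $n$. Suppose that $L_{1,3}\geq L_{1,2}=L\geq\mu$. Let $\lambda=\lambda_{\min}(\bG\bG^\top/L)$ for a standard Gaussian $\bG\in\RR^{\mu\times L}$. For $\theta\geq1$ and $0<c<1$, we have $\Delta(\cA_\theta)=1$, and the output of Algorithm {\rm\ref{alg}} satisfies
\[
\PP\Big(\|\cA_\theta-\hA_\theta\|_F^2\geq\theta\big(1-8c^{-1}L^{-1/4}\big)\Big)\geq\PP(\theta\lambda\leq1-c)-8L^{-1/2}.
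\]
\end{theorem}

\begin{corollary}\label{cor:sharp}
Fix $N\geq3$. Let $\mu_n=\mu$ and $L_{n,m}=L$ for all $n,m$, with arbitrary dimensions $I_n>\mu$. If $L\to\infty$ and $\mu/L\to\gamma\in(0,1)$, then
\[
\inf_{\cA}\PP\big(\|\cA-\hA\|_F\leq\kappa\,\Delta(\cA)\big)\longrightarrow
\begin{cases}1,&\kappa>\kappa_\gamma,\\ 0,&0<\kappa<\kappa_\gamma.\end{cases}
\]
\end{corollary}

\begin{proof}
The first case follows from Theorem \ref{thm:upper}. In the second, choose $\theta$ and $c\in(0,1)$ with $\theta>\max(1,\kappa^2)$ and $\theta(1-\sqrt\gamma)^2<1-c$, and apply Theorems \ref{thm:lower} and \ref{thm:silv}.
\end{proof}

Only one mode contributes to $\Delta(\cA_\theta)$. The corollary thus remains true with $\sum_n\Delta_{\mu_n+1}(\bA_{(n)})$ in place of $\Delta(\cA)$, which is the form used in \cite{CWY}. For a fixed target factor $1+\zeta$, the threshold size is $L/\mu=(1+1/\zeta)^2$.

\subsection{Comparison with unstructured sketches}

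\begin{proposition}\label{prop:dense}
In Algorithm {\rm\ref{alg}}, replace the $n$th Kronecker product by one standard Gaussian matrix with $L_n$ columns, for each $n$. Then Theorem {\rm\ref{thm:upper}} holds with the $n$th term of \eqref{eq:upper} multiplied by $\big(\sqrt{1-\mu_n/L_n}+L_n^{-1/8}\big)^2$.
\end{proposition}

In the setting of Corollary \ref{cor:sharp}, the unstructured constant is therefore at most $\sqrt{1-\gamma}\,\kappa_\gamma$. We do not claim that this bound is sharp, but it separates the two sketches. For $L=2\mu$, the Kronecker constant is $2+\sqrt2$ and the unstructured one is at most $1+\sqrt2$. Their ratio tends to infinity as $\gamma\to1$.

\section{Proofs of the upper bounds}\label{sec:proof}

In this section $C$ denotes constants that depend only on $d$ and $r$, and $q=16(r+1)$.

We prove Theorem \ref{thm:matrix} by starting from very wide factors, for which the sketch is almost exact, and removing one column from each factor at a time. A resolvent serves as a barrier. This method is due to Batson {\it et al.} \cite{BSS} and was applied to sums of independent rank-one matrices by Srivastava and Vershynin \cite{SV}. The use of small extra shifts to keep the resolvent regular comes from Chafa\"i and Tikhomirov \cite{CT}. Our updates have high rank, and the point is that the losses of all the factors can be charged to a single trace (Lemma \ref{lem:partial}).

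\subsection{Some lemmas}

The first lemma reduces a statement about all projectors to one about a resolvent. Related reductions through ridge regularization appear in \cite{MM}.

\begin{lemma}\label{lem:cert}
Let $\bD$ be symmetric, $\tau\geq0$ and $\bD+\tau\bI\succ0$. Suppose that $\tau=0$ or $\tr\big(\bD(\bD+\tau\bI)^{-1}\big)\geq\mu$. Then $\tr((\bI-\bP)\bD)\geq0$ whenever $0\preceq\bP\preceq\bI$ and $\tr\bP\leq\mu$.
\end{lemma}

\begin{proof}
For $x>-\tau$ and $0\leq y\leq1$, we have
\[
(1-y)x\geq\tau\Big(\frac{x}{x+\tau}-y\Big).
\]
Indeed, the difference of the two sides is affine in $y$, and equals $x^2/(x+\tau)$ at $y=0$ and $\tau^2/(x+\tau)$ at $y=1$. Sum this inequality over the eigenvalues $x$ of $\bD$, with $y$ the corresponding diagonal entry of $\bP$ in an orthonormal eigenbasis.
\end{proof}

For two factors, the next lemma follows from an inequality of Audenaert \cite{Audenaert}.

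\begin{lemma}\label{lem:partial}
If $\bT\succeq0$ acts on $\RR^{\ell_1}\otimes\dots\otimes\RR^{\ell_d}$, then
\[
\sum_{m=1}^d\iota_m(\tr_m\bT)\preceq\big(\tr\bT+d^2\|\bT\|_F\big)\bI.
\]
\end{lemma}

\begin{proof}
Let $\bw$ be a unit vector. Put $\bW=\bw\bw^\top$, $\bX_m=\iota_m(\tr_m\bW)$ and $\bX=\sum_m\bX_m$. The quadratic form of the left side at $\bw$ is $\tr(\bT\bX)$. We have $0\preceq\bX_m\preceq\bI$, so for $m\neq k$,
\[
\|\bX_m\bX_k\|_F^2=\tr(\bX_m^2\bX_k^2)\leq\tr(\bX_m\bX_k)=\tr\big((\tr_m\tr_k\bW)^2\big)\leq1.
\]
From $(\bX-\bI)^2\succeq0$ and $\bX_m^2\preceq\bX_m$, we get
\[
\bX\preceq\bI+\bX^2-\bX\preceq\bI+\sum_{m\neq k}\bX_m\bX_k.
\]
Take the trace against $\bT$ and apply the Cauchy--Schwarz inequality to each product.
\end{proof}

Let $\Lambda$ be a nonempty set of indices $m$ with $\ell_m=j$. Let $\bu_m$, $m\in\Lambda$, be independent uniform unit vectors in $\RR^j$. Let $\bU_m$ be the isometry that inserts $\bu_m$ as the $m$th tensor factor, and define
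\[
\bU=[\bU_m]_{m\in\Lambda}\ \text{(a block row)},\qquad\bPi=\prod_{m\in\Lambda}(\bI-\bU_m\bU_m^\top).
\]
The projectors $\bU_m\bU_m^\top$ commute, and $\EE\bu_m\bu_m^\top=\bI/j$. Hence
\begin{equation}\label{eq:U}
\bPi\succeq\bI-\bU\bU^\top,\qquad\EE\,\bU_m\bX\bU_m^\top=\iota_m(\bX)/j\quad\text{for fixed }\bX.
\end{equation}

\begin{lemma}\label{lem:moments}
For fixed $\bT\succeq0$, we have
\[
\Big\|\,\big\|\bU^\top\bT\bU-\diag(\tr_m\bT/j)_{m\in\Lambda}\big\|_F\Big\|_{(q)}\leq\frac{C\|\bT\|_F}{j},\qquad
\big\|\tr(\bT\bU_m\bU_m^\top)\big\|_{(q)}\leq\frac{C\tr\bT}{j}.
\]
\end{lemma}

\begin{proof}
Let $\bg,\bh\in\RR^j$ be independent standard Gaussian vectors with directions $\bu,\bv$. The directions are independent of the lengths, and both $\|\bg\|_2^2$ and $\|\bg\|_2\|\bh\|_2$ have $\|\cdot\|_{(q)}$ norm at least $j$. Applying \eqref{eq:hyper} to $\bg^\top(\bX-j^{-1}(\tr\bX)\bI)\bg$ and to $\bg^\top\bX\bh$ gives
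\begin{equation}\label{eq:forms}
\|\bu^\top\bX\bu-j^{-1}\tr\bX\|_{(q)}\leq C\|\bX\|_F/j,\qquad
\|\bu^\top\bX\bv\|_{(q)}\leq C\|\bX\|_F/j
\end{equation}
for every $\bX\in\RR^{j\times j}$. Each entry $f_i$ of a given block of $\bU^\top\bT\bU-\diag(\tr_m\bT/j)$ has one of these two forms. The corresponding matrices $\bX$ are submatrices that partition $\bT$. The first claim now follows from $\|(\sum_if_i^2)^{1/2}\|_{(q)}^2\leq\sum_i\|f_i\|_{(q)}^2$, as there are at most $d^2$ blocks. For the second, $\tr(\bT\bU_m\bU_m^\top)=\bu_m^\top\bX\bu_m$ with $\bX\succeq0$ and $\|\bX\|_F\leq\tr\bX=\tr\bT$, so \eqref{eq:forms} applies again.
\end{proof}

\subsection{The barrier}

Put
\[
\eps=L^{-1/8},\qquad s=\sqrt{\mu/L+\eps}.
\]
We may assume that $1-s\geq\eps$ and that $L$ exceeds a constant depending on $d$ and $r$. Otherwise $\rho_C(\mu,L)\leq0$ for a suitable $C$, and Theorem \ref{thm:matrix} is trivial.

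Fix a $p\times p$ matrix $\Si\succ0$. A {\it state} is a pair $(\bS,\tau)$ with $\bS\succeq0$, $\tau\geq0$ and $\bM=\bS-\Si+\tau\bI\succ0$. Write $\bR=\bM^{-1}$ and
\[
\phi=\tr(\bS\bR),\quad\psi=\tr(\Si\bR),\quad\chi=\phi-\psi=p-\tau\tr\bR,\quad\omega=\tr(\Si\bR\bS\bR).
\]
Here $\chi$ is the trace in Lemma \ref{lem:cert} for $\bD=\bS-\Si$. The state is {\it regular} if $\phi\leq sL$ and $\omega\leq L^{9/8}$.

Given a factorization $\bS=\bB\bB^\top$, put $\bT=\bB^\top\bR\bB$, so that $\tr\bT=\phi$. Expanding $\phi=\tr(\bS\bR\bM\bR)$ shows that a regular state satisfies
\begin{equation}\label{eq:reg}
\|\bT\|_F^2+\tau\tr(\bR\bS\bR)=\phi+\omega\leq2L^{9/8}.
\end{equation}
For any state and any $\eta>0$, the matrix $\bR_\eta=(\bM+\eta\bS)^{-1}$ satisfies
\begin{equation}\label{eq:inflate}
\bR_\eta\bB=\bR\bB(\bI+\eta\bT)^{-1},\qquad
\bR-\bR_\eta=\eta\,\bR\bB(\bI+\eta\bT)^{-1}\bB^\top\bR.
\end{equation}

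We restore regularity with two moves.
\begin{enumerate}
\item[(a)] If $\phi>sL$, increase $\tau$ until $\phi=sL$.
\item[(b)] If $\phi\leq sL$ and $\omega>L^{9/8}$, replace $\bS$ by $(1+1/L)\bS$.
\end{enumerate}

\begin{lemma}\label{lem:repair}
Move {\rm(a)} does not increase $\psi$. Move {\rm(b)} decreases $\psi$ by at least $1/(2\eps)$ and does not decrease $\chi$. Every state becomes regular after finitely many moves.
\end{lemma}

\begin{proof}
Move (a) is possible because $\phi$ decreases continuously to zero as $\tau\to\infty$. Both moves decrease $\bR$ in the semidefinite order. Move (b) keeps $\tau$ fixed, so it does not decrease $\chi=p-\tau\tr\bR$. Before move (b) we have $\bT\preceq L\bI$, so \eqref{eq:inflate} with $\eta=1/L$ gives $\bR-\bR_\eta\succeq\bR\bS\bR/(2L)$. Thus $\psi$ drops by at least $\omega/(2L)\geq1/(2\eps)$. Since $\psi\geq0$ and move (a) never occurs twice in a row, the procedure stops.
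\end{proof}

The next lemma describes one removal step.

\begin{lemma}\label{lem:step}
Let $(\bB\bB^\top,\tau)$ be a regular state, where $\bB$ has $\ell_1\cdots\ell_d$ columns. Let $j>L$, let $\Lambda$ and $\bPi$ be as above, and put $\nu=|\Lambda|$. There are a deterministic number $\eta$ with
\begin{equation}\label{eq:eta}
0<\eta\leq\frac\nu j+\frac{sL}{j(j-sL)}+Cj^{-9/8}
\end{equation}
and mean-zero random variables $\xi,\xi'$ with $\|\xi\|_{(q)},\|\xi'\|_{(q)}\leq CL^{5/4}/j$ for which the following holds. With probability at least $1-Cj^{-r-1}$, the pair $((1+\eta)\bB\bPi\bB^\top,\tau)$ is a state, and its values $\psi',\chi'$ satisfy
\[
\psi'\leq\psi+\xi,\qquad\chi'\geq\chi-\xi'.
\]
\end{lemma}

\begin{proof}
{\it Choice of $\eta$.} Put $\delta=j^{-3/8}\leq\eps^3$, $b=1-2\delta$ and $\bT_m=\tr_m\bT$. We have $0\preceq\bT_m\preceq sL\,\bI$ and $j-sL\geq\eps j$, and hence $bj-sL\geq\eps j/2$. The matrices $\bK_m=(b\bI-\bT_m/j)^{-1}$ therefore satisfy
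\[
0\prec\bK_m\preceq\frac2\eps\bI,\qquad\bK_m\preceq\frac1b\Big(\bI+\frac{\bT_m}{bj-sL}\Big).
\]
Let $\bY=\sum_{m\in\Lambda}\bU_m\bK_m\bU_m^\top$. By \eqref{eq:U}, Lemma \ref{lem:partial} and \eqref{eq:reg},
\begin{equation}\label{eq:EY}
\EE\bY\preceq\eta\bI,\qquad\text{where}\quad\eta=\frac1{bj}\Big(\nu+\frac{sL+2d^2L^{9/16}}{bj-sL}\Big).
\end{equation}
To estimate $\eta$, note that
\[
\frac1b\leq1+4\delta,\qquad\frac{j-sL}{bj-sL}\leq1+\frac{4\delta}\eps,\qquad\frac{sL}{j-sL}\leq\frac1\eps,\qquad L^{9/16}\leq\delta j.
\]
These give $j\eta\leq\nu+sL/(j-sL)+C\delta/\eps^2$. Since $\delta/\eps^2\leq j^{-1/8}$, we obtain \eqref{eq:eta}. Also $\eta\leq C/(\eps j)\leq Cj^{-7/8}\leq\delta$, because $L$ is large.

{\it The new resolvent.} By \eqref{eq:reg}, $\|\bT\|_F/j\leq2\delta j^{-1/16}$. Lemma \ref{lem:moments} and Markov's inequality show that
\[
\bU^\top\bT\bU\preceq\diag(\bT_m/j)+\delta\bI
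\]
with probability at least $1-Cj^{-q/16}=1-Cj^{-r-1}$. Assume this event. Since $\bR_\eta\preceq\bR$ and $(1+\eta)^{-1}\geq1-\delta$,
\begin{equation}\label{eq:schur}
(1+\eta)^{-1}\bI-\bU^\top\bB^\top\bR_\eta\bB\bU\succeq\diag(\bK_m^{-1})\succ0.
\end{equation}
By \eqref{eq:U}, the new matrix $\bM'=(1+\eta)\bB\bPi\bB^\top-\Si+\tau\bI$ satisfies
\[
\bM'\succeq\bR_\eta^{-1}-(1+\eta)\bB\bU\bU^\top\bB^\top.
\]
The right side is positive definite by \eqref{eq:schur} and the Schur complement criterion, so the new pair is a state. With $\bZ=\bR_\eta\bB$, the Woodbury formula and \eqref{eq:schur} give
\[
\bR'=(\bM')^{-1}\preceq\bR_\eta+\bZ\bY\bZ^\top.
\]
By \eqref{eq:inflate}, $\bR-\bR_\eta=\eta\bZ(\bI+\eta\bT)\bZ^\top\succeq\eta\bZ\bZ^\top$. Together with \eqref{eq:EY}, this yields
\begin{equation}\label{eq:drift}
\bR'-\bR\preceq\bZ(\bY-\EE\bY)\bZ^\top.
\end{equation}

{\it The increments.} Put $\bH=\bZ^\top\Si\bZ$ and $\bH'=\tau\bZ^\top\bZ$. On the whole probability space, define
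\[
\xi=\tr\big(\bH(\bY-\EE\bY)\big),\qquad\xi'=\tr\big(\bH'(\bY-\EE\bY)\big).
\]
These have mean zero, and \eqref{eq:drift} gives the claimed inequalities for $\psi'$ and $\chi'$. By \eqref{eq:inflate}, $\bZ\bZ^\top\preceq\bR\bS\bR$, so $\tr\bH$ and $\tr\bH'$ are at most $2L^{9/8}$ by \eqref{eq:reg}. Moreover,
\[
0\leq\tr(\bH\bY)\leq\frac2\eps\sum_{m\in\Lambda}\tr(\bH\bU_m\bU_m^\top).
\]
Lemma \ref{lem:moments} gives $\|\xi\|_{(q)}\leq CL^{9/8}/(\eps j)=CL^{5/4}/j$. The same argument applies to $\xi'$.
\end{proof}

\subsection{Proving Theorem \ref{thm:matrix}}

{\it Reduction.} Suppose first that $\bA$ has full row rank, and put $\Si=\bA\bA^\top$. We shall show that, with probability at least $1-CL^{-r}$,
\begin{equation}\label{eq:goal}
\tr\big((\bI-\bP)\bA\Om\Om^\top\bA^\top\big)\geq e^{-C\eps}(1-s)^2\tr\big((\bI-\bP)\Si\big)
\end{equation}
for all $\bP$ with $0\preceq\bP\preceq\bI$ and $\tr\bP\leq\mu$. Taking square roots then gives \eqref{eq:pcp}. A general nonzero matrix can be written as $\bV\bA$, where $\bV^\top\bV=\bI$ and $\bA$ has full row rank. This case follows by applying \eqref{eq:goal} to $\bV^\top\bP\bV$.

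{\it Removing columns.} Start with independent standard Gaussian factors that have $J\geq\max_mL_m$ columns each. For $j=J,J-1,\dots,L+1$, let $\Lambda_j=\{m:L_m<j\}$ and $\nu_j=|\Lambda_j|$. At step $j$, multiply each factor with index in $\Lambda_j$ on the right by the first $j-1$ columns of an independent Haar orthogonal $j\times j$ matrix. Let $\bu_m$ be the last column of that orthogonal matrix.

At level $j$, the factors are independent and standard Gaussian, and factor $m$ has $\max(j,L_m)$ columns. Let $\Om_j$ be their Kronecker product, normalized as in the theorem, and put $\Si_j=\bA\Om_j\Om_j^\top\bA^\top$. Then $\Om_L$ has the law of $\Om$, and
\begin{equation}\label{eq:chain}
\Si_{j-1}=\Big(\frac j{j-1}\Big)^{\nu_j}\bA\Om_j\bPi_j\Om_j^\top\bA^\top,
\end{equation}
where $\bPi_j$ is the projector $\bPi$ formed from the vectors $\bu_m$ of step $j$. By the law of large numbers, we can choose $J$ so large that $(1+\eps)\Si_J\succeq\Si$ with probability at least $1-L^{-r}$.

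{\it The states.} At level $j$ we maintain a state of the form $(a\Si_j,\tau)$. Start with $a=(1+\eps)/(1-s)$ and $\tau=0$. This is a state because $\Si\preceq(1-s)\bS$. Apply move (a) if $\phi>sL$. At this initial moment,
\begin{equation}\label{eq:psi0}
\psi\leq(1-s)\phi\leq s(1-s)L.
\end{equation}
At each level $j>L$, first make the state regular by Lemma \ref{lem:repair}. Then apply Lemma \ref{lem:step}, conditionally on the past, with $\bB=\sqrt a\,\bA\Om_j$. Call the resulting quantities $\eta_j,\xi_j,\xi_j'$. By \eqref{eq:chain}, the new state is $(a'\Si_{j-1},\tau)$, where
\begin{equation}\label{eq:a}
a'=a(1+\eta_j)(1-1/j)^{\nu_j}\leq a\exp(\eta_j-\nu_j/j).
\end{equation}
If the initial event or an event of Lemma \ref{lem:step} fails, abandon the construction and set the variables $\xi,\xi'$ of all later steps to zero. This has probability at most $CL^{-r}$.

Taken in decreasing order of $j$, both $(\xi_j)$ and $(\xi'_j)$ are martingale difference sequences. By \eqref{eq:burk}, their maximal partial sums have $\|\cdot\|_{(q)}$ norm at most
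\[
CL^{5/4}\Big(\sum_{j>L}j^{-2}\Big)^{1/2}\leq CL^{3/4}.
\]
So, except with probability $CL^{-q/8}\leq CL^{-r}$, all their partial sums have absolute value at most $L^{7/8}/3=\eps L/3$. From now on, assume this and assume that the construction reaches level $L$.

{\it The final value of $a$.} Consider any moment from the initial one onwards, and let $k$ be the number of moves (b) made so far. By \eqref{eq:psi0} and Lemmas \ref{lem:repair} and \ref{lem:step},
\begin{equation}\label{eq:psi}
0\leq\psi\leq s(1-s)L+\frac{\eps L}3-\frac k{2\eps}.
\end{equation}
Thus $k\leq2\eps L$, and these moves together multiply $a$ by at most $e^{2\eps}$. By \eqref{eq:eta},
\[
\sum_{j=L+1}^J\Big(\eta_j-\frac{\nu_j}j\Big)\leq\int_L^\infty\frac{sL\,dx}{x(x-sL)}+C\eps=\ln\frac1{1-s}+C\eps.
\]
In view of \eqref{eq:a} and the starting value of $a$, the final state has
\begin{equation}\label{eq:afinal}
a\leq e^{C\eps}(1-s)^{-2}.
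\end{equation}

{\it The final value of $\chi$.} If move (a) is never made, the final state has $\tau=0$. Otherwise, consider the moment just after the last move (a). There $\phi=sL$, so \eqref{eq:psi} gives
\[
\chi=\phi-\psi\geq s^2L-\eps L/3=\mu+2\eps L/3.
\]
Later moves (b) do not decrease $\chi$. Later removal steps decrease it by at most a sum of consecutive $\xi'_j$, which is at most $2\eps L/3$. The final state therefore has $\chi\geq\mu$.

In both cases Lemma \ref{lem:cert} applies to $\bD=a\Si_L-\Si$. With \eqref{eq:afinal}, this proves \eqref{eq:goal}. \qed

\subsection{Proving Theorem \ref{thm:upper} and Proposition \ref{prop:dense}}

Use the notation of Theorem \ref{thm:matrix}. Let $\bP$ and $\bP_*$ project onto $\mu$ leading left singular vectors of $\bA\Om$ and of $\bA$, respectively. Apply \eqref{eq:conc} with $t=\eps\sqrt L$ to one factor at a time, reshaping $(\bI-\bP_*)\bA$ and conditioning on the earlier factors. With probability at least $1-de^{-\eps^2L/2}$, we obtain
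\[
\|(\bI-\bP)\bA\Om\|_F\leq\|(\bI-\bP_*)\bA\Om\|_F\leq(1+\eps)^d\Delta_{\mu+1}(\bA).
\]
Combine this with \eqref{eq:pcp} and $(1+\eps)^{-d}\geq1-d\eps$. After increasing $C$,
\begin{equation}\label{eq:onemode}
\rho_C(\mu,L)\,\|(\bI-\bP)\bA\|_F\leq\Delta_{\mu+1}(\bA)
\end{equation}
holds with probability at least $1-CL^{-r}$.

Now let $\bP_n=\bQ_n\bQ_n^\top$. As in \cite{vvm}, the error splits into mutually orthogonal terms:
\[
\cA-\hA=\sum_{n=1}^N\cA\times_1\bP_1\dots\times_{n-1}\bP_{n-1}\times_n(\bI-\bP_n).
\]
Let $\cC$ be the tensor sketched at stage $n$. In both versions of the algorithm, the $n$th term has norm at most $\|(\bI-\bP_n)\bC_{(n)}\|_F$. The matrix $\bC_{(n)}$ equals $\bA_{(n)}$ times a matrix with orthonormal columns, so $\Delta_{\mu_n+1}(\bC_{(n)})\leq\Delta_{\mu_n+1}(\bA_{(n)})$. It is also independent of the Gaussian matrices of stage $n$. Apply \eqref{eq:onemode} to $\bC_{(n)}$ with $d=N-1$, conditionally on the earlier stages. A union bound proves Theorem \ref{thm:upper}.

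For Proposition \ref{prop:dense}, take $d=1$ and $\Om=\bG/\sqrt L$ with $L>\mu$. Write $\bA_1=\bP_*\bA$ and $\bA_2=\bA-\bA_1$. Their row spaces are orthogonal, so $\bA_1\bG$ and $\bA_2\bG$ are independent. Choose $\bV\in\RR^{L\times(L-\mu)}$, depending only on $\bA_1\bG$, with orthonormal columns in the kernel of $\bA_1\bG$. The matrix $\bA\bG(\bI-\bV\bV^\top)$ has rank at most $\mu$. The Eckart--Young theorem and \eqref{eq:conc} give
\[
\|(\bI-\bP)\bA\bG\|_F\leq\|\bA_2\bG\bV\|_F\leq\big(\sqrt{L-\mu}+\eps\sqrt L\big)\Delta_{\mu+1}(\bA)
\]
with probability at least $1-e^{-\eps^2L/2}$. Combine this with \eqref{eq:pcp} and sum over the modes as before. \qed

\section{Extremal examples}\label{sec:ex}

\subsection{Proving Theorem \ref{thm:lower}}

In the sketch of $\cA_\theta$, the factor for mode 2 shrinks one combination of the first $\mu$ rows. The factor for mode 3 keeps the last row almost orthogonal to all of them. The SVD then discards the shrunken combination and keeps the last row.

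The mode-1 unfolding of $\cA_\theta$ has $\mu+1$ nonzero rows. They are orthogonal, with squared norms $\theta,\dots,\theta,1$. The other unfoldings have ranks $\mu,2,1,\dots,1$. Hence $\Delta(\cA_\theta)=1$.

Put $\delta=L^{-1/4}$. We may assume $8\delta<c$, since otherwise the claim is trivial. Let $\bG$ consist of the first $\mu$ rows of $\bG_{1,2}$, and let $\bG'$ consist of the first two rows of $\bG_{1,3}$. Put $\bW=\bG\bG^\top/L$ and $\bW'=\bG'\bG'^\top/L_{1,3}$, and take $\lambda=\lambda_{\min}(\bW)$. We have $\EE(w_{11}-1)^2=2/L$ and $\EE\|\bW'-\bI\|_F^2\leq6/L$. By Chebyshev's inequality, the event
\begin{equation}\label{eq:event}
0<\theta\lambda\leq1-c,\qquad|w_{11}-1|\leq\delta,\qquad\|\bW'-\bI\|_F\leq\delta
\end{equation}
has probability at least $\PP(\theta\lambda\leq1-c)-8L^{-1/2}$. Assume this event.

Only the first $\mu+1$ rows of $\bB_1$ are nonzero, so we work in $\RR^{\mu+1}$. For $\bx=(\by,z)\in\RR^\mu\times\RR$, let $\bX=[\sqrt\theta\,\by,\ z\be_1]\in\RR^{\mu\times2}$. Up to an almost surely positive factor that does not depend on $\bx$, the quantity $\|\bB_1^\top\bx\|_2^2$ equals $f(\bx)=\tr(\bX^\top\bW\bX\bW')$. By \eqref{eq:event},
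\[
(1-\delta)\big(\theta\,\by^\top\bW\by+w_{11}z^2\big)\leq f(\bx)\leq(1+\delta)\big(\theta\,\by^\top\bW\by+w_{11}z^2\big).
\]
In particular $\bB_1$ has rank $\mu+1$. The range of $\bQ_1$ is the orthogonal complement in $\RR^{\mu+1}$ of a unit vector $\bx=(\by,z)$ that minimizes $f$. Comparing $\bx$ with a unit eigenvector of $\bW$ for $\lambda$, extended by zero, gives
\[
(1-\delta)\big(\theta\lambda(1-z^2)+(1-\delta)z^2\big)\leq f(\bx)\leq(1+\delta)\theta\lambda.
\]
Thus $(1-\delta)(c-\delta)z^2\leq2\delta$, and so $z^2\leq8\delta/c$. All mode-1 fibers of $\hA_\theta$ are orthogonal to $\bx$. Therefore
\[
\|\cA_\theta-\hA_\theta\|_F^2\geq\|\cA_\theta\times_1\bx^\top\|_F^2=\theta(1-z^2)+z^2\geq\theta(1-8\delta/c).
\]
This proves the theorem. \qed

\subsection{Factors with fewer than $\mu$ columns}

For completeness we record the elementary rank obstruction below $L=\mu$.

\begin{proposition}\label{prop:small}
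Let $N=3$, $\mu_n=\mu$, $L_{n,m}=L$ and $I_n\geq\mu+L^2$, where $\sqrt\mu\leq L<\mu$. For every $t>0$ there is a tensor $\cA$ with $\Delta_{\mu+1}(\bA_{(n)})\leq tL$ for all $n$ such that $\|\cA-\hA\|_F^2\geq\mu-L$ almost surely.
\end{proposition}

\begin{proof}
Take
\[
\cA=\sum_{i=1}^\mu\be_i\circ\be_i\circ\be_1+t\sum_{j,k=1}^L\be_{\mu+(j-1)L+k}\circ\be_j\circ\be_k.
\]
The first sum has multilinear rank $(\mu,\mu,1)$ and the second term has norm $tL$, which bounds the tails. Rows $\mu+1,\dots,\mu+L^2$ of $\bB_1$ form $t$ times a Kronecker product of two square Gaussian matrices. So $\bB_1$ almost surely has rank $L^2\geq\mu$, and its range contains the range of $\bQ_1$.

The vectors $\by\in{\rm span}(\be_1,\dots,\be_\mu)$ that annihilate the first $\mu$ rows of $\bG_{1,2}$ form a space of dimension at least $\mu-L$. Each satisfies $\by^\top\bB_1=0$, hence $\by^\top\bQ_1=0$, while $\|\by^\top\bA_{(1)}\|_2=\|\by\|_2$. Summing over an orthonormal basis of this space completes the proof.
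\end{proof}

\begin{remark}
The hypotheses of {\rm\cite[Theorem 4.1]{CWY}} allow $L=2\sqrt\mu$ with $\mu$ a large perfect square. Letting $t\to0$ in Proposition {\rm\ref{prop:small}} shows that the bound stated there then fails almost surely. The proof of {\rm\cite[Theorem 5.1]{CWY}} replaces the smallest singular value of $\bV^\top(\bG_{1,2}\otimes\bG_{1,3})$ by the product of the smallest singular values of the factors. The former is zero when $L<\mu$ and $\bV$ has columns $\be_i\otimes\be_1$, $i\leq\mu$.
\end{remark}

\section{Conclusion and discussion}\label{sec:end}

For fixed order, equal ranks and equal factor sizes with $\mu/L\to\gamma\in(0,1)$, the error bound of Tucker-SVD can be improved to the dimension-free constant $1/(1-\sqrt\gamma)$, and no further. The extremal tensors have singular subspaces aligned with the Kronecker structure, so the lower bounds do not conflict with the accuracy reported on the test tensors of \cite{CWY}.

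Three questions remain. The terms of order $L^{-1/8}$ have not been optimized, and Theorem \ref{thm:upper} gives no bound when $L-\mu$ is of smaller order than $L^{7/8}$. We have not determined how fast $N$ may grow with $L$ before the constant changes. Finally, $\Delta(\cA)$ is at most $\sqrt N$ times the error of the best approximation of the same multilinear rank, and the two coincide for $\cA_\theta$. The limiting constant relative to the best approximation therefore lies between $\kappa_\gamma$ and $\sqrt N\,\kappa_\gamma$, and we leave its exact value open.

\end{document}
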